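\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Whittle's Index for the Age of Incorrect Information Beyond Symmetric Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor polls Markov sources over unreliable channels, learns the state of a source only when an update is delivered, and wants to keep the Age of Incorrect Information (AoII) small. Kriouile and Assaad proved that this restless bandit is indexable when the penalty is the mean AoII and the sources are symmetric and nonnegatively correlated. We allow any finite irreducible aperiodic source, and any nondecreasing function of the AoII of at most polynomial growth, which may depend on the monitor's estimate. We prove that a source is indexable for all these penalties and all delivery probabilities if and only if it is a \emph{resampling source}. Such a source draws a candidate state from a fixed law and may reject it only if it lies in the same cluster as the current state, with a probability set by that cluster. For the mean AoII, we derive expressions of Whittle's index for two families. The first consists of the resampling sources with one cluster, which include all nonnegatively correlated binary sources, symmetric or not. The second consists of the sources whose return-time law is the same at every state, which include random walks on finite groups. Finally, for the mean AoII on a reliable channel, we show that non-indexable sources exist arbitrarily close to every nonnegatively correlated symmetric source with at least three states.
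\end{abstract}

\section{Introduction}
In many monitoring applications, a central entity follows more remote processes than it can poll at once. The Age of Information (AoI) \cite{kaul2012real} tells it how old each of its samples is, but not whether the sample is still right. The Age of Incorrect Information (AoII) \cite{maatouk2019age} counts instead the time for which the estimate has been wrong. Nondecreasing functions of this time model applications that tolerate errors in different ways \cite{maatouk2020age}.

Kriouile and Assaad \cite{source} considered a scheduler that cannot see the sources and minimizes the Mean Age of Incorrect Information (MAoII). Each of their sources stays in place with probability $p$ and moves to each other state with the same probability $r\le p$. Their main theorem gives Whittle's index \cite{whittle} for this model, after a proof of indexability. The assumptions on the source make the MAoII a nondecreasing function of the AoI alone. For such functions, indexability and index formulas are given by Tripathi and Modiano \cite{tripathi} and by Ni\~no-Mora \cite{ninomora}. Later work treated a distance-based AoII \cite{distance} and a symmetric source with unknown parameters \cite{unknown}.

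Without symmetry, the penalty depends on the last received value, and the time of a poll affects the law of the next value. A delivery is then no longer a restart, so results on restarting arms \cite{akbarzadeh} do not apply. With other objectives and reliable observations, indexability is known for two-state chains: see Liu and Zhao \cite{liuzhao} for channel access and Chen, Liew and Shao \cite{uoi} for the uncertainty of information. For larger chains, Chen and Liew \cite{chenliew} use an index that does not require indexability. The AoII of a general unobserved source, with a maximum a posteriori (MAP) estimate, was formulated by Cosandal, Ulukus and Akar \cite{cosandal}. The closest recent work is that of Zanni, Assaad and Soleymani \cite{zanni}. They reduce the discounted version of that problem to the last value and its age, give a sufficient condition for indexability, and compute indices numerically. To our knowledge, no characterization of the sources that guarantee indexability was known, nor any non-indexable instance of the AoII problem.

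We keep the network model of \cite{source} and let the source be any finite irreducible aperiodic chain. The paper makes three contributions.
\begin{itemize}
\item We characterize the sources that are indexable for all channels and all AoII penalties, where the penalty may depend on the estimate (Theorem~\ref{thm:char}). They are exactly the resampling sources of Definition~\ref{def:sources}. These are indexable for every discount factor and for the average cost. For every other source, some step penalty is not indexable on a reliable channel.
\item For the MAoII and the average cost, we obtain Whittle's index for resampling sources with one cluster and for homogeneous sources, whose MAoII need not be monotone (Theorem~\ref{thm:index}). Each family contains all the sources of \cite{source}.
\item We show that the theorem of \cite{source} is not stable under perturbation. With three or more states and a reliable channel, an arbitrarily small change of the transition matrix can make the MAoII itself non-indexable (Theorem~\ref{thm:unstable}).
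\end{itemize}

\section{System Model}
\subsection{Network description}
Time is slotted, and $N_u$ users share $M$ channels to a monitor. If user $i$ is scheduled in slot $t$, it sends the current value $X_i(t)$ of its source. The packet arrives at time $t+1$ with probability $\rho_i\in(0,1]$ and is lost otherwise. Sources and channel outcomes are mutually independent. The estimate is the last delivered value, $\hat X_i(t)=X_i(g_i(t))$, where $g_i(t)$ is the sampling time of that value. We omit the index $i$ when one user is considered.

The source is an irreducible aperiodic Markov chain on a set $\mathcal X$ of $N\ge2$ states, with transition matrix $P$ and stationary law $\mu$. For a function $u$ on $\mathcal X$ and a nonempty set $C\subseteq\mathcal X$, we write
\[
Pu(x)=\sum_yP(x,y)u(y),\qquad \mu u=\sum_y\mu_yu(y),\qquad \mu_Cu=\frac1{\mu(C)}\sum_{y\in C}\mu_yu(y).
\]
We let $\Pi$ be the matrix whose rows all equal $\mu$, and we use $z^+=\max(z,0)$ and $0^0=1$. Let $F_x(l)$ be the probability that the chain started at $x$ avoids $x$ at times $1,\dots,l$, with $F_x(0)=1$.

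\begin{definition}\label{def:sources}
The source is a \emph{resampling source} if $\mathcal X$ can be partitioned into clusters $C$, with numbers $\lambda_C\in[0,1)$, such that for every function $u$,
\begin{equation}\label{eq:resampling}
Pu(x)=\mu u+\lambda_C\big(u(x)-\mu_Cu\big),\qquad x\in C .
\end{equation}
The source is \emph{homogeneous} if $F_x$ does not depend on $x$.
\end{definition}

A resampling source draws a candidate from $\mu$ in each slot and moves to it, with one exception: a candidate in the current cluster $C$ is rejected with probability $\lambda_C/\mu(C)$. (For a cluster with one state, take $\lambda_C=0$.) Iterating \eqref{eq:resampling} gives
\begin{equation}\label{eq:powers}
P^ju(x)=\mu u+\lambda_C^j\big(u(x)-\mu_Cu\big),\qquad x\in C,\ j\ge1 .
\end{equation}
With one cluster, the transition matrix is
\begin{equation}\label{eq:onecluster}
P=\lambda I+(1-\lambda)\Pi,\qquad 0\le\lambda<1,
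\end{equation}
a form familiar from genetics \cite{felsenstein}. Every binary source with $P(0,1)+P(1,0)\le1$ has this form. The sources of \cite{source} are those with $\mu$ uniform, and then $\lambda=p-r$.

Every random walk on a finite group is homogeneous. This includes the symmetric sources with $p<r$.

\subsection{Penalty function dynamics}
As in \cite{source}, the AoII is the time since the source last took the value that the monitor now holds:
\[
A(t)=t-\max\{s\le t:\ X(s)=\hat X(t)\}.
\]
An \emph{AoII penalty} charges $f_{\hat X(t)}(A(t))$ in slot $t$, where each $f_x$ is nondecreasing, vanishes at $0$, and grows at most polynomially. The dependence on $x$ lets, for instance, a false alarm and a missed alarm have different costs. The choice $f_x(a)=a$ gives the MAoII. A \emph{step penalty} has the form $f_x(a)=\omega_x\one\{a>L_x\}$, with $\omega_x>0$ and integers $L_x\ge0$.

\subsection{Metrics evolution}
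The state of a user is the pair $(x,j)$, where $x=\hat X(t)$ and $j=t-g(t)\ge1$ is the age. After a delivery, the next state is $(y,1)$ with probability $P^j(x,y)$. Otherwise it is $(x,j+1)$.

\begin{lemma}\label{lem:cost}
Given the monitor's observations, the expected AoII penalty in state $(x,j)$ is
\begin{equation}\label{eq:cost}
c(x,j)=\sum_{l=0}^jf_x(l)F_x(l)P^{j-l}(x,x).
\end{equation}
It converges geometrically fast to $c(x,\infty)=\mu_x\sum_lf_x(l)F_x(l)$ as $j\to\infty$.
\end{lemma}

For the MAoII we write $b_x(j)$ in place of $c(x,j)$.

\begin{lemma}\label{lem:spectral}
Let $\zeta_1,\dots,\zeta_{N-1}$ be the eigenvalues of $P$ other than $1$. Let $\nu_{x,1},\dots,\nu_{x,N-1}$ be those of $P$ with row and column $x$ deleted. Then
\begin{equation}\label{eq:spectral}
b_x(j)=\sum_{l=1}^j\sum_{k=1}^{N-1}\big(\nu_{x,k}^{\,l}-\zeta_k^{\,l}\big).
\end{equation}
If $P$ is reversible with nonnegative eigenvalues, $b_x$ is nondecreasing. For the source \eqref{eq:onecluster},
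\begin{equation}\label{eq:bx}
b_x(j)=\sum_{l=1}^j(\nu_x^l-\lambda^l),\qquad \nu_x=1-(1-\lambda)\mu_x\in(\lambda,1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:cost}.
\end{IEEEproof}

For a bounded sequence $e$ and $n\ge0$, we put $\bar e(n)=\sum_{m\ge1}\rho(1-\rho)^{m-1}e(n+m)$. We also put $B_x(n)=\sum_{j=1}^nb_x(j)$.

\section{Problem formulation}
Let $d_i(t)=1$ if user $i$ is scheduled in slot $t$, and $d_i(t)=0$ otherwise. A causal policy $\phi$ chooses these actions from the past actions and the delivered packets. The scheduling problem is
\begin{equation}\label{eq:original}
\underset{\phi}{\text{minimize}}\ \ \limsup_{T\to\infty}\frac1T\,\E^\phi\sum_{t=0}^{T-1}\sum_{i=1}^{N_u}c_i\big(x_i(t),j_i(t)\big)
\quad\text{subject to}\quad\sum_{i=1}^{N_u}d_i(t)\le M\ \text{ for all }t.
\end{equation}
This is a restless multi-armed bandit. We also consider its discounted version, in which the cost of slot $t$ is weighted by $\beta^t$ for some $\beta\in(0,1)$.

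\section{Lagrangian Relaxation and Whittle's Index}
\subsection{Relaxed problem}
Following Whittle \cite{whittle}, we impose the constraint in \eqref{eq:original} only on average and attach a multiplier $W\ge0$ to it. The problem then splits into one-dimensional problems, one per user, with cost $c(x,j)+Wd$ per slot. We call $W$ the price. Writing $h(x)=V(x,1)$, the Bellman equation is
\begin{equation}\label{eq:bellman}
\theta+V(x,j)=c(x,j)+\min\big\{\beta V(x,j+1),\ W+\beta\rho P^jh(x)+\beta(1-\rho)V(x,j+1)\big\}.
\end{equation}
For the discounted cost, $\theta=0$ and $V$ is the unique bounded solution. For the average cost, $\beta=1$ and a \emph{solution} always means a pair $(\theta,V)$ with $V$ bounded.

For any average-cost solution, $\theta$ is the optimal average cost from every initial state, and a policy that attains the minimum in \eqref{eq:bellman} is optimal \cite[Ch.~V]{ross}. Since one may stay idle forever, every AoII penalty satisfies
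\begin{equation}\label{eq:thetabound}
0\le\theta\le\min_xc(x,\infty).
\end{equation}

\begin{lemma}\label{lem:vanishing}
Fix a source, $\rho$ and an AoII penalty. The discounted solutions satisfy $\sup V_\beta-\inf V_\beta\le\kappa(1+W)$, with $\kappa$ independent of $\beta$ and $W$. For each $W$, every sequence $\beta\uparrow1$ has a subsequence along which $\big((1-\beta)\mu h_\beta,\,V_\beta-\mu h_\beta\big)$ converges pointwise to an average-cost solution.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:vanishing}.
\end{IEEEproof}

Given a solution, let $D(W)$ be the set of states where the passive action attains the minimum in \eqref{eq:bellman}. Define
\begin{equation}\label{eq:U}
U(x,j)=V(x,j)-P^{j-1}h(x)-\frac W{\beta\rho}.
\end{equation}
The passive term in \eqref{eq:bellman} exceeds the active term by $\beta\rho\,U(x,j+1)$. Hence $(x,j)\in D(W)$ if and only if $U(x,j+1)\le0$.

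\subsection{Structural results}
For a resampling source with one cluster, the threshold structure found in \cite{source} survives, with one threshold per received value.

\begin{theorem}\label{thm:threshold}
Consider the source \eqref{eq:onecluster} with the MAoII and the average cost. For every $W\ge0$ and every solution, there are thresholds $n_x\in\{1,2,\dots,\infty\}$ such that $D(W)=\{(x,j):j<n_x\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

Let $\gamma=\rho/(1-(1-\rho)\lambda)$. For a vector $\mathbf m=(m_x)$ of positive integers, the threshold policy $\mathbf m$ transmits in state $(x,j)$ if and only if $j\ge m_x$.

\begin{proposition}\label{prop:averages}
In the setting of Theorem~\ref{thm:threshold}, let $\alpha_x=\mu_x/(1-\gamma\lambda^{m_x})$. The average MAoII and the fraction of active slots under the policy $\mathbf m$ are
\begin{equation}\label{eq:averages}
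b^{\mathbf m}=\frac{\sum_x\alpha_x\big(\rho B_x(m_x-1)+\bar b_x(m_x-1)\big)}{\sum_x\alpha_x\big(1+\rho(m_x-1)\big)},\qquad
d^{\mathbf m}=\frac{\sum_x\alpha_x}{\sum_x\alpha_x\big(1+\rho(m_x-1)\big)}.
\end{equation}
Moreover, $\theta=\inf_{\mathbf m}\,(b^{\mathbf m}+Wd^{\mathbf m})$.
\end{proposition}
\begin{IEEEproof}
Starting from $(x,1)$, let $\tau$ be the age at the next successful transmission. Then $\E\tau=m_x-1+1/\rho$ and $\E\lambda^\tau=\gamma\lambda^{m_x}$. These $\tau$ slots contain $1/\rho$ transmissions on average, and their mean penalty is $B_x(m_x-1)+\bar b_x(m_x-1)/\rho$. The delivered values form a Markov chain that keeps $x$ with probability $\gamma\lambda^{m_x}$ and otherwise draws from $\mu$. Its stationary law is proportional to $(\alpha_x)$, which gives \eqref{eq:averages}.

The policy with the thresholds $n_x$ of Theorem~\ref{thm:threshold} is optimal. If they are all finite, the last claim follows. If $n_x=\infty$ for some $x$, then $\theta=b_x(\infty)$. This is the limit of $b^{\mathbf m}+Wd^{\mathbf m}$ as $m_x\to\infty$ with the other thresholds fixed.
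\end{IEEEproof}

\subsection{Indexability and Whittle's index expressions}
\begin{definition}
The one-dimensional problem is \emph{indexable} if a solution can be chosen for each $W\ge0$ so that $D(W)\subseteq D(W')$ whenever $W<W'$. Whittle's index is then
\[
W(x,n)=\inf\{W\ge0:(x,n)\in D(W)\}\in[0,\infty].
\]
\end{definition}
A choice arises only for the average cost. Our positive results use limits of discounted solutions, and our negative results hold for every choice. The next theorem is the main result.

\begin{theorem}\label{thm:char}
Let the source be a finite irreducible aperiodic Markov chain.
\begin{enumerate}
\item[(a)] Suppose that it is a resampling source, and let $\rho\in(0,1]$. The one-dimensional problem is indexable for every $\beta\in(0,1)$ and every bounded function $c(x,j)$. It is indexable under the average cost for every AoII penalty.
\item[(b)] Suppose that it is not a resampling source, and let $\rho=1$. Then there is a step penalty for which the problem is not indexable, both under the average cost and for all $\beta$ sufficiently close to $1$.
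\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) is proved in Appendix~\ref{app:suff} and part (b) in Appendix~\ref{app:nec}.
\end{IEEEproof}

The mechanism behind (b) is as follows. At a high price, the monitor tries to obtain, in as few polls as possible, the value that is cheapest to hold forever. If that is easier at some finite age than in the stationary regime, the monitor polls at that age. At a lower price it may prefer to wait.

When several states have the same penalty, part (a) reaches further sources.

\begin{corollary}\label{cor:types}
Fix an AoII penalty. Suppose that $\mathcal X$ is partitioned into types, and that both $c(x,\cdot)$ and the probability of moving from $x$ into any given type depend only on the type of $x$. If there is one type, or if the chain of types is a resampling source, then the problem is indexable for every $\rho$, for every $\beta\in(0,1)$ and under the average cost. In particular, every homogeneous source is indexable for the MAoII.
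\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:suff}.
\end{IEEEproof}

\begin{remark}
Since $c$ is arbitrary in the discounted statement, the estimate need not be the last value. In the MAP model of \cite{zanni}, a slot in state $(x,j)$ costs $(1-\rho d)a_x(j)+Wd$, where $a_x(j)$ is the mean AoII of that model. Put $c(x,j)=a_x(j-1)/\beta$ with $a_x(0)=0$, and add $c$ to the value function. The Bellman equation of that model then becomes \eqref{eq:bellman}. If $P$ has positive entries, $a_x$ is bounded. So resampling sources with positive entries are indexable in that model too, for every discount factor.
\end{remark}

We now compute the index. For a homogeneous source, $b_x=b$ does not depend on $x$, and we use solutions that depend only on the age, as the limits of discounted solutions do.

\begin{theorem}\label{thm:index}
Consider the MAoII under the average cost, with any $\rho\in(0,1]$.
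\begin{enumerate}
\item[(a)] For the source \eqref{eq:onecluster}, let $\epsilon_n=\gamma\lambda^n(1-\lambda)/(1-\lambda^n)$. Then $n\epsilon_n<1$, and
\begin{equation}\label{eq:indexA}
W(x,n)=\sup_{\mathbf m}\left[\frac{\bar b_x(n)-\epsilon_nB_x(n)-(1-n\epsilon_n)\,b^{\mathbf m}}{\epsilon_n/\rho+(1-n\epsilon_n)\,d^{\mathbf m}}\right]^+ .
\end{equation}
\item[(b)] For a homogeneous source, let $\mathbf d=(d_l)_{l\ge1}$ range over the binary sequences with finitely many zeros, and let $q_{n,j}=\prod_{n<l<j}(1-\rho d_l)$. The index at age $n$ is
\begin{equation}\label{eq:indexB}
W(n)=\rho\max_{\mathbf d}\Big[\sum_{j=1}^nq_{0,j}\big(\theta_n-b(j)\big)\Big]^+,
\qquad\text{where}\quad
\theta_n=\inf_{\mathbf d}\frac{\sum_{j>n}q_{n,j}\,b(j)}{\sum_{j>n}q_{n,j}} .
\end{equation}
\item[(c)] Suppose that the source is homogeneous and that $b$ is nondecreasing, as it is when $P$ is reversible with nonnegative eigenvalues. Then, for any $x$,
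\begin{equation}\label{eq:indexC}
W(n)=\sum_{k=1}^{N-1}\big(w_n(\nu_{x,k})-w_n(\zeta_k)\big),
\end{equation}
where
\[
w_n(s)=\frac{\rho s^2}{(1-s)^2}-\frac{\rho s^{n+2}}{(1-s)\big(1-(1-\rho)s\big)}\Big(1+n\rho+\frac{\rho s}{1-s}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:index}.
\end{IEEEproof}

Evaluating \eqref{eq:indexA} does not require a search over vectors. For $W\ge0$, put $\vartheta=\big(\bar b_x(n)-\epsilon_n(B_x(n)+W/\rho)\big)/(1-n\epsilon_n)$. Then $W(x,n)\le W$ if and only if $b^{\mathbf m}+Wd^{\mathbf m}\ge\vartheta$ for all $\mathbf m$. By \eqref{eq:averages}, this is equivalent to
\begin{equation}\label{eq:test}
\sum_y\mu_y\inf_{m\ge0}\frac{W+\rho B_y(m)+\bar b_y(m)-\vartheta(1+\rho m)}{1-\gamma\lambda^{m+1}}\ge0 .
\end{equation}
So the index can be located by bisection, with $N$ scalar minimizations per step. It is finite when $\lambda>0$.

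\begin{remark}
For a symmetric source, \eqref{eq:indexC} reads $W(n)=w_n(1-r)-w_n(1-Nr)$. This is the expression of \cite[Theorem~2]{source}, except for the square bracket that multiplies $(1-Nr)^{n+2}$ there, which should be $\rho/\big(Nr(1-(1-\rho)(1-Nr))\big)$. The two expressions agree when $\rho=1$ or $p=r$. For $N=2$, $r=1/4$ and $\rho=1/2$, the index at age $1$ is $17/60$, whereas the printed expression gives $1/4$.
\end{remark}

Theorem~\ref{thm:char}(b) chooses the penalty to suit the source. The last theorem shows that indexability can also fail for the MAoII, next to the sources of \cite{source}.

\begin{theorem}\label{thm:unstable}
Let $\rho=1$, and take a symmetric source with $p\ge r>0$. Suppose that $N\ge3$ or $p=r$. Then every neighborhood of its transition matrix contains a matrix with positive entries for which the MAoII problem is not indexable under the average cost.
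\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:unstable}.
\end{IEEEproof}

The excluded case, $N=2$ and $p>r$, is a true exception: all nearby sources have the form \eqref{eq:onecluster} and are indexable.

When every user is covered by Theorem~\ref{thm:char}(a) or Corollary~\ref{cor:types}, Algorithm~\ref{alg:wip} is a well-defined policy for \eqref{eq:original}. We make no claim that it is optimal.

\begin{algorithm}
\caption{Whittle's index policy}\label{alg:wip}
\begin{algorithmic}[1]
\State In slot $t$, find the index $W_i(x_i(t),j_i(t))$ of each user, from Theorem~\ref{thm:index} where it applies and otherwise by bisection on $W$ in \eqref{eq:bellman}.
\State Among the users with a positive index, schedule the $M$ with the largest indices, or all of them if there are fewer than $M$.
\end{algorithmic}
\end{algorithm}

\section{Numerical Examples}
The following values are evaluations of the formulas above, not simulations.
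\begin{enumerate}
\item \emph{An asymmetric binary source.} Let $P(0,1)=0.2$, $P(1,0)=0.3$ and $\rho=1$, so that $\lambda=1/2$ and $\mu=(0.6,0.4)$. The first three MAoII indices are $W(0,1)=0.22$, $W(1,1)=0.46$ and $W(0,2)=437/750$. The supremum in \eqref{eq:indexA} is attained at $\mathbf m=(1,1)$, $(2,1)$ and $(2,2)$ respectively, as \eqref{eq:test} confirms. At age $1$, the received value changes the index by a factor of more than two.
\item \emph{A source on a ring.} Let the source stay in place with probability $1/2$ and move to each of its two neighbors on a cycle of length $N\ge3$ with probability $1/4$. Then \eqref{eq:indexC} applies, with $\nu_{x,k}=\cos^2(k\pi/(2N))$ and $\zeta_k=\cos^2(k\pi/N)$.
\item \emph{A source with two clusters.} The chain on $\{1,2,3\}$ with rows $(\frac12,\frac12,0)$, $(\frac14,\frac12,\frac14)$ and $(0,\frac12,\frac12)$ is neither homogeneous nor of the form \eqref{eq:onecluster}. It is a resampling source with clusters $\{1,3\}$ and $\{2\}$, and $\lambda_{\{1,3\}}=1/2$. It is therefore indexable for every AoII penalty and every channel.
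\end{enumerate}

\section{Conclusion}
We studied AoII scheduling when the scheduler does not observe the sources and the sources need not be symmetric. Among finite irreducible aperiodic chains, the resampling sources are exactly those that are indexable for all channels and all AoII penalties, including penalties that depend on the estimate. For the MAoII, we obtained Whittle's index for resampling sources with one cluster and for homogeneous sources, and we showed that small perturbations of a symmetric source can destroy indexability. For the MAoII alone, the class of indexable sources is larger than the class of resampling sources, and we have not characterized it.

\appendices

\section{Proof of Lemmas~\ref{lem:cost} and~\ref{lem:spectral}}\label{app:cost}
The actions and channel outcomes after time $g(t)$ carry no further information on the source. So in state $(x,j)$, the path $X(g(t)),\dots,X(t)$ is a Markov chain started at $x$. We have $A(t)=l$ exactly when this path is at $x$ after $j-l$ steps and avoids $x$ during the next $l$ steps. This event has probability $P^{j-l}(x,x)F_x(l)$, which gives \eqref{eq:cost}. Both $F_x(l)$ and $P^l(x,x)-\mu_x$ decay geometrically, and $f_x$ grows at most polynomially. This gives the convergence and proves Lemma~\ref{lem:cost}.

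For $|z|<1$, let $u(z)=\sum_{j\ge0}P^j(x,x)z^j$ and $F(z)=\sum_{l\ge0}F_x(l)z^l$. The probabilities above sum to one for each $j$, so $u(z)F(z)=1/(1-z)$. By \eqref{eq:cost}, $\sum_jb_x(j)z^j=zF'(z)u(z)$, with $b_x(0)=0$. Therefore
\[
\sum_{j\ge1}\big(b_x(j)-b_x(j-1)\big)z^j=\frac{zF'(z)}{F(z)} .
\]
Identities of this kind are classical for recurrent events; see \cite{port}. Cramer's rule for the $(x,x)$ entry of $(I-zP)^{-1}$ gives
\[
F(z)=\frac1{(1-z)u(z)}=\prod_{k=1}^{N-1}\frac{1-z\zeta_k}{1-z\nu_{x,k}} .
\]
Taking the logarithmic derivative proves \eqref{eq:spectral}. All the $\zeta_k$ and $\nu_{x,k}$ have modulus less than one, because the chain is irreducible and aperiodic.

A reversible $P$ is diagonally similar to a symmetric matrix. Cauchy's interlacing theorem then gives $\nu_{x,k}\ge\zeta_k$ when both lists are in decreasing order. If also $\zeta_k\ge0$, every term of \eqref{eq:spectral} is nonnegative.

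For \eqref{eq:onecluster}, all the $\zeta_k$ equal $\lambda$. The deleted matrix is $\lambda I$ plus a matrix of rank one and trace $(1-\lambda)(1-\mu_x)$. Its eigenvalues are $\nu_x$ and $N-2$ copies of $\lambda$, which gives \eqref{eq:bx}.

\section{Proof of Lemma~\ref{lem:vanishing}}\label{app:vanishing}
Let $m=\min_xh_\beta(x)\ge0$ be attained at $y$. Suppose that the user transmits in every slot until the value $y$ is delivered. The mean time needed is at most a constant $t_0$ that depends only on $P$ and $\rho$. Hence $V_\beta\le m+t_0(W+\sup c)$.

Let $S=\max_x\sum_j|c(x,j)-c(x,\infty)|$, which is finite by Lemma~\ref{lem:cost}. Staying idle forever from $(x,1)$ shows that $c(x,\infty)/(1-\beta)\ge m-S$. Under an optimal policy started at $(x,j)$, let $\tau\le\infty$ be the number of slots up to and including the first success. Then
\[
V_\beta(x,j)\ge\E\Big[(1-\beta^\tau)\frac{c(x,\infty)}{1-\beta}+\beta^\tau m\Big]-S\ge m-2S .
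\]
This proves the first claim. Also $0\le(1-\beta)V_\beta\le W+\sup c$. The state space is countable, so a diagonal argument gives a pointwise convergent subsequence. Each instance of \eqref{eq:bellman} involves finitely many states and passes to the limit.

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Add a constant to $V$ so that $\mu h=0$. Then $P^jh=\lambda^jh$ for $j\ge0$. Fix $x$, write $U(j)=U(x,j)$, and let $\sigma(z)=z-\rho z^+$. Equations \eqref{eq:bellman} and \eqref{eq:U} give
\begin{equation}\label{eq:rec}
U(1)=-W/\rho,\qquad U(j)=e(j)+\sigma\big(U(j+1)\big)\quad(j\ge1),
\end{equation}
where $e(j)=b_x(j)-\theta-(1-\lambda)\lambda^{j-1}h(x)$.

Every bounded solution of a recursion of the form \eqref{eq:rec} has the following property:
\begin{equation}\label{eq:obs}
\inf_{l\ge j}e(l)>0\quad\Longrightarrow\quad U(j)>0 .
\end{equation}
Indeed, if $U(j)\le0$, then $\sigma(U(j+1))<0$, so $U(j+1)=U(j)-e(j)<0$. Repeating this step drives $U$ to $-\infty$.

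Write $\nu=\nu_x$. By \eqref{eq:bx} and \eqref{eq:thetabound},
\begin{equation}\label{eq:eform}
e(j)=c_0-c_1\nu^j+c_2\lambda^{j-1},\qquad c_0=b_x(\infty)-\theta\ge0,\quad c_1>0,\quad c_2\in\mathbb R .
\end{equation}
Since $\lambda<\nu$, the sequence $(e(j+1)-e(j))/\nu^j$ is positive if $c_2\le0$ and nondecreasing if $c_2>0$. So once $e$ has strictly increased, it keeps increasing.

Let $n_x$ be the first $n$ with $U(n+1)>0$, or $\infty$ if there is none. Assume that $n_x$ is finite. Since $U(n_x)\le0$, the recursion gives $e(n_x)\le0$. Suppose that $m>n_x$ is the first later age with $U(m+1)\le0$. Then $e(m)=U(m)-U(m+1)>0\ge e(n_x)$, so $e$ is increasing from $m$ on. By \eqref{eq:obs}, $U(m+1)>0$, a contradiction. Hence $U(j+1)>0$ for all $j\ge n_x$.

\section{Proof of Theorem~\ref{thm:char}(a) and Corollary~\ref{cor:types}}\label{app:suff}
We show that $U(x,j+1)$ is nonincreasing in $W$ for all $x$ and $j\ge1$, which implies indexability.

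\emph{Discounted cost.} Let $V$ and $V'$ be the solutions at prices $W<W'$. Put
\[
\Delta=V'-V\ge0,\qquad u=\Delta(\cdot,1),\qquad a=\frac{W'-W}{\beta\rho}+\mu u>0 .
\]
Fix a cluster $C$ and a state $x\in C$, and write $\lambda=\lambda_C$. For $j\ge0$, define
\[
s_j=a+\lambda^j\big(u(x)-\mu_Cu\big),\qquad z_j=s_j-\Delta(x,j+1).
\]
By \eqref{eq:powers}, $z_j=U(x,j+1)-U'(x,j+1)$ for $j\ge1$. So we must show that $z_j\ge0$. The key point is that the extra term $z_0=a-\mu_Cu$ is the same for all $x\in C$.

The Bellman equation can be written as
\[
V(x,j)=c(x,j)+\beta(1-\rho)V(x,j+1)+\beta\rho\min\Big\{V(x,j+1),\ \frac W{\beta\rho}+P^jh(x)\Big\}.
\]
When $W$ is replaced by $W'$, the two arguments of the minimum increase by $\Delta(x,j+1)$ and $s_j$. The minimum increases by a number between these two. Hence, for some $t_j\in[0,\rho]$,
\[
\Delta(x,j)=\beta\big((1-t_j)\Delta(x,j+1)+t_js_j\big).
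\]
Equivalently, for $j\ge1$,
\begin{equation}\label{eq:z}
z_{j-1}=e_j+\beta(1-t_j)z_j,\qquad e_j=s_{j-1}-\beta s_j=(1-\beta)a+(1-\beta\lambda)\lambda^{j-1}\big(u(x)-\mu_Cu\big).
\end{equation}
The sequence $(z_j)$ is bounded and $\beta<1$. Iterating \eqref{eq:z} therefore shows that
\begin{equation}\label{eq:back}
e_l\ge0\ \text{ for all }l>j\quad\Longrightarrow\quad z_j\ge0 .
\end{equation}

Suppose first that $u(x)\ge\mu_Cu$. Then all the $e_l$ are positive, so $z_j\ge0$ for every $j\ge0$. Each cluster contains such a state. Consequently $z_0\ge0$ for \emph{every} state of $C$.

Suppose now that $u(x)<\mu_Cu$. Then $(e_l)$ is nondecreasing with a positive limit. So there is $j_0\ge0$ such that $e_l<0$ for $1\le l\le j_0$ and $e_l\ge0$ for $l>j_0$. For $j\ge j_0$, \eqref{eq:back} gives $z_j\ge0$. For $1\le j\le j_0$, we use induction from $z_0\ge0$. If $z_{j-1}\ge0$, then $\beta(1-t_j)z_j=z_{j-1}-e_j>0$, so $z_j>0$. This completes the discounted case.

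\emph{Average cost.} For $\beta\in[1/2,1)$, the functions $W\mapsto U_\beta(x,j+1)$ are nonincreasing. By Lemma~\ref{lem:vanishing}, they are uniformly bounded on bounded intervals. Helly's selection theorem and a diagonal argument give one sequence $\beta\uparrow1$ along which they converge for all $x$, $j$ and $W$. The limits are nonincreasing in $W$. For each fixed $W$, Lemma~\ref{lem:vanishing} applied to this sequence gives an average-cost solution whose values $U(x,j+1)$ are these limits.

\emph{The corollary.} Apply the discounted argument to the chain of types; it remains valid for a chain with one state. The solution for that chain, viewed as a function of $(x,j)$, solves \eqref{eq:bellman} for the original source. So it is the discounted solution, and $U$ is again nonincreasing in $W$. The passage to the average cost is unchanged.

For a homogeneous source, $P^j(x,x)$ does not depend on $x$, because $u(z)F(z)=1/(1-z)$ in Appendix~\ref{app:cost}. By \eqref{eq:cost}, neither does $b_x$, and one type suffices.

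\section{Proof of Theorem~\ref{thm:char}(b)}\label{app:nec}
\subsection{Solutions on a reliable channel}
Let $\rho=1$, fix an AoII penalty, and normalize each average-cost solution by $\mu h=0$. Define
\[
Q(w,n)=W+\sum_{j=1}^n\big(c(w,j)-\theta\big)+P^nh(w).
\]
Let $t_P$ be the largest mean time that the source needs to go from one state to another.

\begin{lemma}\label{lem:Q}
The following statements hold for every integer $J\ge0$.
\begin{enumerate}
\item[(i)] $h(w)\le Q(w,n)$ for all $w$ and $n$, and $\|h\|_\infty\le t_P\big(W+\max_wc(w,1)\big)$.
\item[(ii)] If $Q(w,n)>h(w)$ for all $n\le J$, then the passive action is the only optimal one at $(w,1),\dots,(w,J)$.
\item[(iii)] If $c(w,\infty)>\theta$, then $h(w)=\min_{n\ge1}Q(w,n)$. If in addition $(w,1),\dots,(w,J)\in D(W)$, then $h(w)=\min_{n>J}Q(w,n)$.
\item[(iv)] Let $W\to\infty$ along a sequence of solutions for which $c(w,\cdot)$ is fixed, $\theta<c(w,\infty)$ and $h/W\to v$. Then $W^{-1}\min_{n>J}Q(w,n)\to1+\inf_{n>J}P^nv(w)$.
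\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $Y_n=V(w,n)+\sum_{j<n}(c(w,j)-\theta)$. Then $Y_1=h(w)$, and \eqref{eq:bellman} reads $Y_n=\min\{Y_{n+1},Q(w,n)\}$, where the first argument corresponds to the passive action. This gives (ii) and the first part of (i). If $c(w,\infty)>\theta$, then $Y_n\to\infty$, so $Y_n=\min_{m\ge n}Q(w,m)$. This gives (iii).

Let $a=W+\max_wc(w,1)$. Taking $n=1$ in (i) gives $h\le a+Ph$. So $h(X(t))+at$ is a submartingale. Stopping it when the source reaches $w'$ gives $h(w)-h(w')\le at_P$. Together with $\mu h=0$, this completes (i).

For (iv), the sum in $Q(w,n)$ is at least $-\sum_j|c(w,j)-c(w,\infty)|$ for all $n$, and it stays bounded for each fixed $n$. Also $P^nh/W\to P^nv$ uniformly in $n$.
\end{IEEEproof}

Say that a step penalty \emph{fails} if there are $x$, $J\ge1$ and $W>1$ with the following two properties:
\begin{itemize}
\item at price $1$, for every solution, the passive action is the only optimal one at $(x,1),\dots,(x,J)$;
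\item at price $W$, for every solution, one of these states is not in $D(W)$.
\end{itemize}
A penalty that fails is not indexable under the average cost. It is also not indexable for $\beta$ close to $1$. Otherwise, take indexable discount factors $\beta\uparrow1$ and use Lemma~\ref{lem:vanishing} to pass to limits at both prices. For some $j\le J$, the limit of $U_\beta(x,j+1)$ is negative at price $1$ and positive at price $W$, which is a contradiction.

From now on we assume that no step penalty fails, and we prove \eqref{eq:resampling}.

\subsection{A family of step penalties}
Call a state $x$ \emph{avoidable} if some cycle of the transition graph misses it, where loops count as cycles. Then $F_x(l)>0$ for all $l$, since the chain can follow a shortest path from $x$ to that cycle and stay on the cycle.

Fix a state $y$ and a set $Z$ that is either empty or consists of one avoidable state $z\ne y$. Call the states outside $Z\cup\{y\}$ \emph{free}. Consider the system
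\begin{equation}\label{eq:system}
\mu v=0,\qquad v(w)=1+\inf_{n\ge1}P^nv(w)\quad(w\text{ free}),\qquad v(z)=1+Pv(z)\quad(z\in Z).
\end{equation}
Any solution has $v(w)\ge1+\min v$ for all $w\ne y$, so its minimum is attained at $y$.

\begin{lemma}\label{lem:v}
Suppose that no step penalty fails and that some free state is avoidable. Then \eqref{eq:system} has a unique solution $v$. For every free avoidable state $x$, we have $v(x)=1$ and $P^kv(x)\ge0$ for all $k\ge1$.
\end{lemma}
\begin{IEEEproof}
\emph{Uniqueness.} Let $v$ and $v'$ be solutions, and let $E$ be the set where $v-v'$ is largest. Choose $w\in E$ that minimizes $v'$ on $E$, and suppose that $w\ne y$. Since $P^n(w,\cdot)\to\mu$, there is a law $\psi$, equal to some $P^n(w,\cdot)$ or to $\mu$, with $v'(w)=1+\psi v'$ and $v(w)\le1+\psi v$. Subtracting shows that $\psi$ is supported on $E$. Then $v'(w)\ge1+v'(w)$, which is absurd. So $v-v'$ is largest at $y$. By symmetry it is also smallest at $y$. It is therefore constant, and it is zero because $\mu v=\mu v'=0$.

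\emph{The penalty.} Fix a free avoidable state $x$ and an integer $J\ge1$. For an integer $L\ge1$ and a number $K\ge1$, set
\[
f_y(a)=\one\{a>0\},\qquad f_x(a)=\omega\one\{a>L\},\qquad f_z(a)=K\one\{a>1\}\quad(z\in Z),
\]
and $f_w(a)=\one\{a>0\}/(1-\mu_w)$ for the other free states. Since $x$ is avoidable, we can choose $\omega$ so that $c(x,\infty)=1$. Then $c(w,\infty)=1$ for every free $w$, whereas $\theta\le c(y,\infty)=1-\mu_y<1$. Moreover, $c(x,j)=0$ for $j\le L$, $c(z,1)=0$, and
\[
\max_wc(w,1)\le c_P:=\max_w\frac1{1-\mu_w}.
\]

\emph{Price $1$.} Consider the policy that transmits at age $L$ when the estimate is $x$, and at age $1$ otherwise. Two successive deliveries of $x$ are at least $L$ slots apart, and the mean cost between them is at most $(1+t_P)(1+c_P)$. Hence $\theta\le(1+t_P)(1+c_P)/L$.

For $w\ne x$, the sequence $c(w,\cdot)$ is nonnegative and has a positive limit. So there is $\varepsilon>0$, independent of $L$ and of $K\ge1$, such that $1+\sum_{j\le n}c(w,j)\ge\varepsilon n$ for all $n$ and all $w\ne x$. In particular, $c(w,\infty)\ge\varepsilon$.

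Fix $L$ such that $(1+t_P)(1+c_P)/L<\min(\varepsilon,1/J)$. For $w\ne x$ we then have $Q(w,n)>P^nh(w)\ge\min h$ for all $n$, so $h(w)>\min h$ by Lemma~\ref{lem:Q}(iii). Thus $h(x)=\min h$, and
\[
Q(x,n)\ge1-n\theta+h(x)>h(x),\qquad n\le J .
\]
By Lemma~\ref{lem:Q}(ii), the passive action is the only optimal one at $(x,1),\dots,(x,J)$. This holds for every solution and every $K\ge1$.

\emph{Large prices.} For each $W>1$, take $K=W^2$. This penalty does not fail, so some solution at price $W$ has $(x,1),\dots,(x,J)\in D(W)$. By Lemma~\ref{lem:Q}(i), $\|h\|_\infty\le t_P(W+c_P)$. Hence $h/W$ converges to some $v$ along a sequence $W\to\infty$.

For $z\in Z$, the sequence $c(z,j)/K$ is nonnegative, is positive at $j=2$, and has a positive limit. So $\sum_{j\le n}c(z,j)\ge\varepsilon'W^2n$ for all $n\ge2$, with a fixed $\varepsilon'>0$. For large $W$, Lemma~\ref{lem:Q}(iii) therefore gives $h(z)=Q(z,1)=W-\theta+Ph(z)$. In the limit, $v(z)=1+Pv(z)$.

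Applying Lemma~\ref{lem:Q}(iii) and (iv) to the free states, we find that $v$ solves \eqref{eq:system} and that
\[
v(x)=1+\inf_{n>J}P^nv(x).
\]
By uniqueness, $v$ depends neither on $J$ nor on $x$. Letting $J\to\infty$ gives $v(x)=1+\mu v=1$. Then \eqref{eq:system} gives $\inf_{k\ge1}P^kv(x)=0$.
\end{IEEEproof}

\subsection{The form of the transition matrix}
Let $R=P-\Pi$. For $k\ge1$ we have $R^k=P^k-\Pi$, the rows of $R^k$ sum to zero, and $\mu R^k=0$. We write $\one_y$ for the indicator function of $y$.

\emph{Step 1: every state is avoidable.} Some state is avoidable. Otherwise every simple cycle would have length $N\ge2$, contrary to aperiodicity.

Suppose that some state is not avoidable. It lies on every cycle, so the avoidable states span an acyclic subgraph. Let $x$ be an avoidable state with no avoidable successor. If $x$ had two successors, a shortest path from that pair to $x$ would miss one of them. Adding the arc from $x$ to the start of the path would give a cycle missing that successor, which is impossible. So $P(x,y)=1$ for some $y\ne x$.

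Apply Lemma~\ref{lem:v} with this $y$ and $Z=\emptyset$. It gives $v(x)=1$ and $\min v=v(y)=Pv(x)\ge0$. This contradicts $\mu v=0$.

\emph{Step 2: signs.} Take any $y$ and $Z=\emptyset$. By Lemma~\ref{lem:v} and Step~1, $v=1-\one_y/\mu_y$. The inequality $P^kv(x)\ge0$ becomes
\begin{equation}\label{eq:N1}
R^k(x,y)\le0\qquad\text{for all }x\ne y\text{ and }k\ge1 .
\end{equation}
Matrices whose powers all have this sign pattern are studied in \cite{fhs}. Here we need a further constraint, and the argument is direct.

\emph{Step 3: comparison within a row.} Let $x,y,z$ be distinct, and take $Z=\{z\}$. By Lemma~\ref{lem:v}, $v=1+s\one_z-t\one_y$ for some numbers $s$ and $t$. We have $t\ge1$, because $v(y)=\min v\le0$. Since $P^kv=R^kv$, the equation at $z$ in \eqref{eq:system} reads $s=sR(z,z)-tR(z,y)$. Hence $s/t=|R(z,y)|/(1-R(z,z))$, where $R(z,z)<1$. The inequality $R^kv(x)\ge0$ now gives
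\begin{equation}\label{eq:N2}
|R^k(x,y)|\ge\frac{|R(z,y)|}{1-R(z,z)}\,|R^k(x,z)|\qquad\text{for all }k\ge1 .
\end{equation}

\emph{Step 4: clusters.} For $x\ne y$, draw an arc $x\to y$ if $R(x,y)<0$. By \eqref{eq:N2} with $k=1$, arcs $x\to z$ and $z\to y$ with $x\ne y$ imply an arc $x\to y$. The weights $\mu_x|R(x,y)|$ form a circulation, because $R$ has zero row sums and $\mu R=0$. So every arc lies on a directed cycle, and by transitivity its reverse is also an arc. The graph is thus a disjoint union of complete graphs. We take their vertex sets as the clusters. Then $R$ is block diagonal, and it vanishes on the clusters with one state.

\emph{Step 5: one eigenvalue per cluster.} Fix a cluster $C$ with at least two states, and restrict $R$ to it. Let $m_k$ be the largest off-diagonal modulus of $R^k$, so that $m_1>0$.

By \eqref{eq:N2}, the off-diagonal moduli in any one row of $R^k$ are within a constant factor of each other, uniformly in $k$. Their sum is the diagonal entry. From $\mu R^k=0$ we get $\mu_xR^k(x,x)\ge\mu_w|R^k(w,x)|$ for $w\ne x$, so different rows are comparable too. Hence all the off-diagonal moduli are at least a fixed positive multiple of $m_k$.

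Let $H$ be the space of complex functions $u$ on $C$ with $\mu_Cu=0$, which is invariant under $R$. There is $\varepsilon>0$ such that, for all $u\in H$ and $k\ge1$,
\[
\operatorname{Re}\sum_{x\in C}\mu_x\overline{u(x)}\,R^ku(x)=\frac12\sum_{x\ne y}\mu_x|R^k(x,y)|\,|u(x)-u(y)|^2\ge\varepsilon m_k\sum_{x\in C}\mu_x|u(x)|^2 .
\]
Also $\|R^k\|_\infty\le2Nm_k$. So every eigenvalue $\zeta$ of $R$ on $H$ satisfies
\[
\varepsilon m_k\le\operatorname{Re}\zeta^k\le|\zeta|^k\le2Nm_k\qquad\text{for all }k\ge1 .
\]
In particular, $\zeta\ne0$ and all its powers have nonnegative real part, which forces $\zeta>0$. The powers of every eigenvalue are comparable to the same sequence $m_k$, so all the eigenvalues are equal. Their common value $\lambda_C$ is less than one, because $R^k\to0$. Finally, $\|R^k\|_\infty=O(\lambda_C^k)$ excludes nontrivial Jordan blocks.

Thus $R=\lambda_CI$ on $H$, while $R$ annihilates the constants on $C$. This is \eqref{eq:resampling}.

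\section{Proof of Theorem~\ref{thm:index}}\label{app:index}
\subsection{Part (a)}
Let $\ell_n=(1-\lambda^n)/(1-\lambda)$, so that $\epsilon_n=\gamma\lambda^n/\ell_n$. Since $\ell_n\ge n\lambda^{n-1}$, we have $n\epsilon_n\le\gamma\lambda<1$. Fix $W$, a solution and $x$, and keep the notation of Appendix~\ref{app:threshold}. Define
\[
\Gamma(n)=\bar b_x(n)-\theta-\epsilon_n\big(B_x(n)-n\theta+W/\rho\big),\qquad E(n)=W/\rho+\sum_{j=1}^ne(j).
\]
We claim that
\begin{equation}\label{eq:criterion}
(x,n)\in D(W)\quad\Longleftrightarrow\quad\Gamma(n)\le0 .
\end{equation}
The term $\lambda^{j-1}$ in $e$ contributes $\gamma\lambda^n$ to $\bar e(n)$ and $\ell_n$ to $E(n)$. These contributions cancel in $\bar e(n)-\epsilon_nE(n)$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma(n)=\bar e(n)-\epsilon_nE(n),
\end{equation}
and the right-hand side is unchanged if $c_2$ in \eqref{eq:eform} is replaced by any other number.

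\emph{Step 1: once $\Gamma$ is positive it stays positive, and if $c_0=0$ it is never positive.} For $\lambda=0$, this holds because $\Gamma(n)=\bar b_x(n)-\theta$ increases to $c_0$.

For $\lambda>0$, we evaluate \eqref{eq:Gamma} with $c_2=0$ in this step. Then $\bar e(n)=c_0-c_3\nu^n$ with $c_3>0$. For $n\ge0$, put
\[
\varphi(n)=\frac{\bar e(n)}{\gamma\lambda^n},\qquad \Phi(n)=\ell_n\varphi(n)-E(n).
\]
Then $\Phi(0)=-W/\rho\le0$, and $\Phi(n)=\Gamma(n)/\epsilon_n$ for $n\ge1$. Using $\rho\,e(n+1)=\bar e(n)-(1-\rho)\bar e(n+1)$ and $1+\gamma(1-\rho)\lambda/\rho=\gamma/\rho$, we obtain
\[
\Phi(n+1)-\Phi(n)=\big(\ell_n+\gamma\lambda^n/\rho\big)\big(\varphi(n+1)-\varphi(n)\big).
\]
This difference has the sign of $c_0(1-\lambda)-c_3(\nu-\lambda)\nu^n$. That quantity increases with $n$, and it is negative if $c_0=0$. Both assertions follow.

\emph{Step 2: the sign of $\Gamma$ at the threshold.} If $n_x=\infty$, then $c_0=0$ by \eqref{eq:obs}, and \eqref{eq:criterion} follows from Step~1.

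Let $n_x<\infty$, and return to the true sequence $e$. For $j\ge n_x$, \eqref{eq:rec} reads $U(j)=e(j)+(1-\rho)U(j+1)$. Hence $\bar e(n)=\rho U(n+1)$ for $n\ge n_x-1$. Summing \eqref{eq:rec} from $j=1$ gives
\[
E(n_x-1)=-U(n_x)\ge0,\qquad E(n_x)=-(1-\rho)U(n_x+1)\le0 .
\]
By \eqref{eq:Gamma}, $\Gamma(n_x)>0$, and $\Gamma(n_x-1)\le0$ if $n_x\ge2$. Together with Step~1 and Theorem~\ref{thm:threshold}, this proves \eqref{eq:criterion}.

\emph{Step 3: the index.} By \eqref{eq:criterion} and Proposition~\ref{prop:averages}, $(x,n)\in D(W)$ if and only if
\[
(1-n\epsilon_n)\big(b^{\mathbf m}+Wd^{\mathbf m}\big)+\epsilon_nW/\rho\ge\bar b_x(n)-\epsilon_nB_x(n)\qquad\text{for all }\mathbf m .
\]
Solving for $W\ge0$ gives \eqref{eq:indexA}.

\subsection{Part (b)}
The function $h$ is now constant, so \eqref{eq:rec} holds with $e(j)=b(j)-\theta$. Since $\sigma(z)=\min_{d\in\{0,1\}}(1-\rho d)z$, iteration gives, for $0\le n<J$,
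\begin{equation}\label{eq:unroll}
U(n+1)=\min_{\mathbf d}\Big\{\sum_{j=n+1}^Jq_{n,j}\big(b(j)-\theta\big)+q_{n,J+1}U(J+1)\Big\}.
\end{equation}
The minimum is attained by $d_l=\one\{U(l+1)>0\}$ for $n<l\le J$.

Fix $n\ge1$, and let $\Omega(\vartheta)=\rho\max_{\mathbf d}\sum_{j\le n}q_{0,j}(\vartheta-b(j))$, an increasing function of $\vartheta$. Use \eqref{eq:unroll} to express $U(1)=-W/\rho$ in terms of $U(n+1)$. This shows that $W\le\Omega(\theta)$ if $U(n+1)>0$, and that $W\ge\Omega(\theta)$ if $U(n+1)\le0$.

Suppose that $U(n+1)>0$. Letting $J\to\infty$ in \eqref{eq:unroll} gives $\sum_{j>n}q_{n,j}(b(j)-\theta)>0$ for every $\mathbf d$ with finitely many zeros. So $\theta\le\theta_n$, and $W\le\Omega(\theta_n)$.

Suppose that $U(n+1)\le0$. We show that $\theta\ge\theta_n$, so that $W\ge\Omega(\theta_n)$. Sequences $\mathbf d$ that begin with a long run of zeros show that $\theta_n\le b(\infty)$, which settles the case $\theta=b(\infty)$. If $\theta<b(\infty)$, then the minimizing sequence has finitely many zeros by \eqref{eq:obs}. For this sequence, \eqref{eq:unroll} gives $\sum_{j>n}q_{n,j}(b(j)-\theta)=U(n+1)\le0$. Hence $\theta\ge\theta_n$.

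So age $n$ is in $D(W)$ for all $W>\Omega(\theta_n)$ and for no $W<\Omega(\theta_n)$. This proves \eqref{eq:indexB}.

\subsection{Part (c)}
The ratio in \eqref{eq:indexB} is the mean of $b$ under a law on $\{n+1,n+2,\dots\}$ in which each mass is at least $1-\rho$ times the previous one. This law stochastically dominates the geometric law obtained with $\mathbf d\equiv1$. Since $b$ is nondecreasing, $\theta_n=\bar b(n)$.

All the terms $\theta_n-b(j)$ with $j\le n$ are then nonnegative, so the maximum in \eqref{eq:indexB} has $q_{0,j}=1$ for $j\le n$. We recover the formula of \cite{tripathi} for nondecreasing functions of the age:
\[
W(n)=\rho\sum_{j=1}^n\big(\bar b(n)-b(j)\big).
\]
With $W(0)=0$, the identity $\bar b(n-1)=\rho b(n)+(1-\rho)\bar b(n)$ gives
\[
W(n)-W(n-1)=\big(1+\rho(n-1)\big)\big(\bar b(n)-\bar b(n-1)\big).
\]
A term $\sum_{l\le j}s^l$ in \eqref{eq:spectral} contributes $\rho s^{n+1}/(1-(1-\rho)s)$ to $\bar b(n)-\bar b(n-1)$. Direct computation gives $w_0(s)=0$ and
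\[
w_n(s)-w_{n-1}(s)=\big(1+\rho(n-1)\big)\frac{\rho s^{n+1}}{1-(1-\rho)s}.
\]
Summing over the eigenvalues proves \eqref{eq:indexC}.

\section{Proof of Theorem~\ref{thm:unstable}}\label{app:unstable}
Let $\lambda=p-r\in[0,1)$. Identify $\mathcal X$ with $\mathbb Z/N\mathbb Z$, let $\Sigma$ be the matrix of the shift $x\mapsto x+1$, and fix a state $y$. Let $\Psi_\eta$ be the matrix whose rows all equal the law $\psi_\eta(w)=(1-\eta)/N+\eta\one_y(w)$. For small $\varepsilon,\eta\ge0$, define
\[
P_{\varepsilon,\eta}=\lambda I+\varepsilon\Sigma+(1-\lambda-\varepsilon)\Psi_\eta .
\]
These matrices have positive entries, and $P_{0,0}$ is the given source. The source $P_{\varepsilon,0}$ is a random walk on a group and is homogeneous. Let $b$ be its MAoII.

\emph{Step 1: three properties that hold for every small $\varepsilon>0$.}

First, $b$ is strictly increasing. At $\varepsilon=0$, its increments are $(1-r)^j-\lambda^j>0$. For small $\varepsilon$, one eigenvalue in \eqref{eq:spectral} is close to $1-r$, and all the others are close to $\lambda<1-r$. So the increments are positive for all $j$ beyond a bound independent of $\varepsilon$. Continuity covers the finitely many remaining $j$.

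Second, for all small $\eta>0$, the source $P_{\varepsilon,\eta}$ has $b_y(\infty)<b_w(\infty)$ for every $w\ne y$. The difference $b_w(\infty)-b_y(\infty)$ is a smooth function of $(\varepsilon,\eta)$ that vanishes at $\eta=0$. At $\varepsilon=0$, \eqref{eq:bx} gives $b_w(\infty)=(1/\psi_\eta(w)-1)/(1-\lambda)$. So the derivative of the difference in $\eta$ is positive at $(0,0)$, and hence nearby.

Third, there are $x\ne y$ and $k\ge1$ with
\begin{equation}\label{eq:overshoot}
P_{\varepsilon,0}^k(x,y)>1/N .
\end{equation}
Otherwise, by cyclic symmetry, every matrix $P_{\varepsilon,0}^k-\Psi_0$ would have nonpositive off-diagonal entries. Its rows sum to zero, so by Gershgorin's theorem its eigenvalues would have nonnegative real part. One of them is $(\lambda+\varepsilon\xi)^k$, where $\xi$ is a primitive $N$-th root of unity. The number $\lambda+\varepsilon\xi$ is not real if $N\ge3$, and it is negative if $N=2$ and $\lambda=0$. So one of its powers has negative real part, a contradiction.

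Fix such an $\varepsilon$. We show that $P=P_{\varepsilon,\eta}$ is not indexable for all small $\eta>0$. We use Lemma~\ref{lem:Q}, noting that $t_P$ stays bounded as $\eta\to0$.

\emph{Step 2: a moderate price.} Let $\tau_n=\sum_{j>n}(b(\infty)-b(j))$, so that $\tau_n>0$ and $\tau_n\to0$. Take the price $W_0=\tau_0$. With the penalty $b$, a cycle of $n$ slots that ends in a delivery costs
\[
W_0+\sum_{j\le n}b(j)=nb(\infty)+\tau_n .
\]
So the optimal average cost for that penalty is $b(\infty)$. By \eqref{eq:spectral}, $b_w(j)\to b(j)$ uniformly in $w$ and $j$ as $\eta\to0$. Hence $\theta\to b(\infty)$, and for each fixed $n$,
\[
Q(w,n)=\tau_n+P^nh(w)+o(1).
\]
By Lemma~\ref{lem:Q}(i), $h$ stays bounded, and any limit point $h^0$ satisfies $h^0\le\tau_n+P_{\varepsilon,0}^nh^0$ for all $n$. The function $h^0$ has mean zero under the uniform law. Letting $n\to\infty$ gives $h^0\le0$, and so $h^0=0$.

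Thus $Q(w,n)-h(w)\to\tau_n>0$, whichever solutions are chosen. By Lemma~\ref{lem:Q}(ii), for each $J$ and all sufficiently small $\eta$, every state $(w,j)$ with $j\le J$ is in $D(W_0)$.

\emph{Step 3: large prices.} Suppose that $P_{\varepsilon,\eta}$ is indexable for arbitrarily small $\eta>0$. For each $J$, choose such an $\eta=\eta_J<1/J$, small enough for Steps~1 and~2. Then all the states $(w,j)$ with $j\le J$ are in $D(W)$ for all $W\ge W_0$.

For $w\ne y$ we have $\theta\le b_y(\infty)<b_w(\infty)$. Let $v_J$ be a limit point of $h/W$ as $W\to\infty$. By Lemma~\ref{lem:Q}, $\|v_J\|_\infty\le t_P$, $\mu v_J=0$, and
\[
v_J(w)=1+\inf_{n\ge1}P^nv_J(w)=1+\inf_{n>J}P^nv_J(w),\qquad w\ne y .
\]
The matrix $P$ contracts the range $\max-\min$ of a function by the factor $\lambda+\varepsilon<1$. So $\|P^nv_J\|_\infty\le2t_P(\lambda+\varepsilon)^n$, and both infima tend to $0$ as $J\to\infty$.

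It follows that $v_J\to1-N\one_y$, and that $1-NP_{\varepsilon,0}^k(w,y)\ge0$ for all $w\ne y$ and $k\ge1$. This contradicts \eqref{eq:overshoot} and completes the proof.

\end{document}
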